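# Learning with Direction Feedback: The Geometric Median Is Easier than the Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Meister and Nietert (2021) asked how to estimate the geometric median of an adversarial sequence $x_1,x_2,\dots\in[0,1]^d$ when each point is queried once, at a location $q_t$, and only the direction from $q_t$ to $x_t$ is revealed. For $d=1$ the problem contains binary search, so its cost grows with the required resolution. We show that higher dimensions behave differently. For every $d\ge2$, if queries may be placed anywhere, the minimax error after $T$ rounds against an oblivious adversary is $\Theta(1/\sqrt{dT}+1/T)$, with absolute constants and no resolution parameter. Against an adaptive adversary a resolution $\delta>0$ becomes necessary, and in each fixed dimension the query complexity for error $\varepsilon$ is $\log(1/\delta)/\varepsilon^2$ up to a factor of $\log(1/\varepsilon)$. If queries must also stay inside the cube, as in the original formulation, $\operatorname{polylog}(d/\varepsilon\delta)/\varepsilon^2$ non-adaptive queries suffice.

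## 1 Introduction

Suppose that a town must settle on a budget with $d$ items, and that each resident has an ideal budget. Few residents could write that ideal down, but most could look at a proposal and say which way it should move. A natural compromise is the geometric median, the point with the least average distance to the ideals. If residents are polled at random, their answers are negative stochastic gradients of this average, and gradient descent finds the median. If they arrive in an arbitrary order, the early ones may be asked about proposals far from the final answer, and they cannot be asked again.

Meister and Nietert (2021) studied this problem for $d=1$, where a direction is a comparison, and proposed the higher-dimensional version as future work. We find that it is easier, for a simple reason. A direction places the sample $x$ on a line, and the expected distance from any point $m$ to a randomly oriented line through $x$ is a fixed multiple of $\|x-m\|$. One answer therefore gives an unbiased estimate of the sample's cost at every candidate at once. Most of our work goes into controlling these estimates uniformly over all locations, scales and dimensions.

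### 1.1 Problem Description

Write $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$. In round $t$, an adversary chooses $x_t\in[0,1]^d$ while the algorithm simultaneously chooses $q_t$. The algorithm then observes $u_t=\operatorname{dir}(x_t-q_t)$. An *oblivious* adversary fixes its sequence in advance, and an *adaptive* one may react to earlier queries.

Meister and Nietert take $q_t\in[0,1]^d$. On the line this is no restriction, since outside queries reveal nothing. We allow $q_t\in\mathbb R^d$ in Sections 3 and 4, and impose the restriction in Section 5.

After $T$ rounds the algorithm outputs an estimate $\hat m$ of the minimizer of
$$\Phi(m)=\frac1T\sum_{t=1}^T\|x_t-m\|.$$
Its error, and its error at resolution $\delta\in[0,1]$, are
$$E(\hat m)=\min_{g\in\partial\Phi(\hat m)}\|g\|,\qquad E_\delta(\hat m)=\min_{\|m-\hat m\|\le\delta}E(m).$$
Up to a factor of 2, these are the criteria of Meister and Nietert. A bound $E(\hat m)\le\varepsilon<1$ implies $\Phi(\hat m)\le\frac{1+\varepsilon}{1-\varepsilon}\min\Phi$, because $\|\hat m-m\|\le\Phi(\hat m)+\Phi(m)$ for all $m$.

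The *query complexity* of an algorithm is the least $T_0$ such that its expected error is at most $\varepsilon$ for all $T\ge T_0$ and all adversaries in the class. Markov's inequality converts our upper bounds to constant success probability. Our lower bounds concern expected error and hold even if $T$ is known.

We also consider estimating the whole potential by a function $\hat\Phi$, with error measured by the Lipschitz constant $\operatorname{Lip}(\hat\Phi-\Phi)$. On the line, $\Phi'=2F-1$ for the empirical CDF $F$, so this generalizes CDF estimation in Kolmogorov–Smirnov distance.

### 1.2 Summary of Contributions

Our main result, in Section 3, determines the minimax error against oblivious adversaries up to an absolute constant, for all $d\ge2$. The optimal algorithm queries at random and returns the geometric median of the observed lines. Section 4 shows that adaptive adversaries bring back a logarithmic dependence on the resolution. Section 5 treats queries confined to the cube, with a bound that is optimal up to logarithms in each fixed dimension and only polylogarithmic in $d$.

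| Setting | Query complexity | Source |
|---|---|---|
| $d=1$ | $O(\log(1/\delta)/\varepsilon^3)$ and $\Omega(\log(1/\delta))$ | Okoroafor et al. (2023) |
| $d\ge2$, oblivious, $\delta=0$ | $\Theta\big(\frac1\varepsilon+\frac1{d\varepsilon^2}\big)$ | Theorems 3 and 6 |
| $d\ge2$, adaptive | $O\big(\frac{\log(d/\varepsilon\delta)}{\varepsilon^2}\big)$ and $\Omega\big(\frac{\log(1/\delta)}{d^2\varepsilon^2\log(1/\varepsilon)}\big)$ | Theorems 8 and 9 |
| $d\ge2$, adaptive, queries in the cube | $O(\log^8(d/\varepsilon\delta)/\varepsilon^2)$ | Theorem 10 |

### 1.3 Related Work

The one-dimensional problem is a non-stochastic form of noisy binary search (Karp and Kleinberg, 2007). On a domain of size $n=1/\delta$, Meister and Nietert (2021) solved it with $O(n\log n/\varepsilon^2)$ queries and showed that uniformly random queries need $\Omega(n)$ rounds. Okoroafor et al. (2023) obtained $O(\log n/\varepsilon^3)$ with adaptive queries, which is optimal for CDF estimation. We know of no published bound for the adversarial geometric median problem with $d\ge2$.

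For independent samples, direction feedback is all that the gradient method of Cardot et al. (2013) uses, and Garg et al. (2019) apply similar updates to collective decisions. When sampled points are seen in full, $O(1/\varepsilon^2)$ of them give a $(1+\varepsilon)$-approximation (Cohen et al., 2016), and $O(\varepsilon^{-2}\log(1/\varepsilon))$ give a stable coreset (Carmel et al., 2026). The field $\nabla\Phi$ is the spatial distribution function (Chaudhuri, 1996; Koltchinskii, 1997).

Several of our ingredients come from elsewhere. Minimizing the total distance to a set of lines is a known triangulation method (Aftab et al., 2015). The unbiasedness identities are Cauchy–Crofton formulas, and Section 5 adapts the principle behind cone-beam inversion (Tuy, 1983). Our lower bounds use the two-phase adversary of Meister and Nietert, together with the nested scales used to attack random sampling (Ben-Eliezer and Yogev, 2020; Alon et al., 2021).

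## 2 Preliminaries

From now on $d\ge2$. The letters $c,C$ and the symbols $\lesssim$, $O$, $\Omega$ refer to absolute constants. We often use
$$\|\operatorname{dir}(v)-\operatorname{dir}(v')\|\le 2\|v-v'\|/\|v\|.\tag{1}$$

We need two lemmas, proved in Appendix A. The first turns estimates of potential differences into median estimates.

**Lemma 1 (From Potentials to Medians).** Suppose that $\hat m\in[0,1]^d$ satisfies $\Phi(\hat m)\le\Phi(m)+\eta\|m-\hat m\|+\tau$ for all $m\in[0,1]^d$. Then $E_\delta(\hat m)\le\eta+\tau/\delta$ for all $\delta>0$. If $\tau=0$, then $E(\hat m)\le\eta$.

The second lets an adversary pin the median near a point $p$ of its choice, so that the algorithm must know the pull of the earlier samples there.

**Lemma 2 (Pinning).** Let $1\le n\le T/4$, $r>0$ and $\delta\le r/(64T^2)$. Let $x_{n+1},\dots,x_T$ be equally spaced from $p$ to $p+(r/16)e_1$. For every $\hat m$ there is a vector $V$ with $\|V\|\le T$, determined by $\hat m,p,r,n,T$, such that for all $x_1,\dots,x_n$ and all reference points $\bar p_t\ne x_t$,
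$$T\,E_\delta(\hat m)\ \ge\ \Big\|\sum_{t\le n}\operatorname{dir}(x_t-\bar p_t)-V\Big\|-3-\sum_{t\le n}\frac{2(\|p-\bar p_t\|+3r)}{\|x_t-\bar p_t\|}.$$

## 3 Online Potential and Median Estimation

### 3.1 Upper Bounds

Our algorithm LineEst draws $q_t$ uniformly from the sphere of radius $R_t=2d^2t^2$ about the origin. It records the line $\ell_t=q_t+\mathbb Ru_t$, which passes through $x_t$. At any time $T$ it forms
$$\hat\Phi(m)=\frac1{\kappa_dT}\sum_{t=1}^T\operatorname{dist}(m,\ell_t),\qquad \kappa_d=\mathbb E\sqrt{1-\langle\theta,e_1\rangle^2},$$
where $\theta$ is uniform on the unit sphere. Note that $\kappa_d\ge1-1/d\ge1/2$. The median estimate $\hat m$ is a minimizer of the convex function $\hat\Phi$ over the cube.

The large radius makes the lines almost uniformly oriented. Indeed, the point $q$ where a uniformly random ray from $x$ meets the sphere of radius $R$ has density $R^{d-2}\langle q-x,q\rangle/\|q-x\|^d$ relative to the uniform law. With $s=\|x\|/R_t\le1/(2dt^2)$, this density is at least $(1-s)(1+s)^{-d}\ge1-1/t^2$.

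We can therefore couple $\ell_t$ with a line $x_t+\mathbb R\theta_t$, where $\theta_t$ is uniform given $x_t$ and the past, so that the two differ with probability at most $1/t^2$. Each discrepancy changes $\hat\Phi$ by a $(4/T)$-Lipschitz function. At a cost of $O(1/T)$ in expected error, we assume below that $\ell_t=x_t+\mathbb R\theta_t$.

**Theorem 3 (Potential Estimation Upper Bound).** Against an oblivious adversary, for every $d\ge2$ and every $T$, LineEst satisfies
$$\mathbb E\operatorname{Lip}(\hat\Phi-\Phi)\lesssim\frac1{\sqrt{dT}}+\frac1T.$$

*Proof Sketch.* Fix $m$ and a test direction. The error contributed by round $t$ behaves like a quadratic form in $\theta_t$, of size $1/d$, unless $\ell_t$ points nearly at $m$. Although $m$ ranges over infinitely many scales, the directions from $m$ to the samples form a family of metric entropy $O(d)$ in the average metric. Chaining then bounds the total by $\sqrt{dT}/d+1$. The rounds whose lines point nearly at $m$ are few, simultaneously for all $m$, and are treated separately. Appendix B gives the full proof. ∎

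Lemma 1 with $\tau=0$ now gives the median guarantee.

**Corollary 4.** LineEst has query complexity $O(1/\varepsilon+1/(d\varepsilon^2))$ at resolution $\delta=0$ against oblivious adversaries.

**Remark 5.** Resolution zero relies on exact feedback and exact minimization. If rounding and numerical optimization perturb the values of $\hat\Phi$ on the cube by at most $\varepsilon\delta$, Lemma 1 gives error $O(\varepsilon)$ at resolution $\delta$ with the same number of queries. Minimizing $\hat\Phi$ is a second-order cone program.

### 3.2 Lower Bounds

No choice of queries, adaptive or not, improves on this rate.

**Theorem 6 (Median Estimation Lower Bound).** For every $d\ge2$, $T\ge4$ and randomized algorithm, some fixed sequence in $[0,1]^d$ forces $\mathbb E\,E(\hat m)\gtrsim 1/\sqrt{dT}+1/T$.

The key point is that a Gaussian sample keeps a constant amount of uncertainty along the observed ray, wherever the query was placed. We prove the following in Appendix C.

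**Claim 7.** Let $x_1,\dots,x_n,p$ be independent draws from a spherical Gaussian, and let an algorithm query $x_1,\dots,x_n$ without seeing $p$. Condition on its randomness, its transcript and $p$. Then the $x_t$ are independent, each with the law of the Gaussian given its observed ray. If $x_t'$ are conditionally independent copies, then for an absolute $c_0>0$ the unconditional expectation satisfies
$$\mathbb E\|\operatorname{dir}(x_t-p)-\operatorname{dir}(x_t'-p)\|\ge c_0/\sqrt d.$$

We also use that independent symmetric random vectors $\Delta_1,\dots,\Delta_n$ satisfy
$$\mathbb E\Big\|\sum_t\Delta_t\Big\|\gtrsim\mathbb E\Big(\sum_t\|\Delta_t\|^2\Big)^{1/2}\ge\frac1{\sqrt n}\sum_t\mathbb E\|\Delta_t\|,\tag{2}$$
by the Khintchine–Kahane and Cauchy–Schwarz inequalities.

*Proof of Theorem 6.* Let $\mathcal R$ be the algorithm's worst-case expected error and let $o$ be the center of the cube. We use samples from $N(o,\sigma^2I)$ with $\sigma\to0$, so that the event of leaving the cube is negligible.

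First, draw $x_1$ from this Gaussian and space $x_2,\dots,x_T$ equally around a fixed circle centered at $o$. The convex function $\sum_{t\ge2}\|x_t-m\|$ has gradient zero at $o$. With probability tending to one, its gradient at $x_1$ therefore has norm at most $1/2$. By monotonicity of subgradients, every $m\ne x_1$ and $g\in\partial\Phi(m)$ then satisfy $\langle Tg,\operatorname{dir}(m-x_1)\rangle\ge1/2$. Given the transcript, $x_1$ has a density on a ray, so $\hat m\neq x_1$ almost surely. Hence $\mathcal R\ge1/(2T)$.

Next, let $n=\lfloor T/4\rfloor$, draw $x_1,\dots,x_n,p$ independently from the Gaussian, and complete the sequence as in Lemma 2 with $\bar p_t=p$. Let $S=\sum_{t\le n}\operatorname{dir}(x_t-p)$, and define $S'$ likewise from the copies in Claim 7. The conditioning in that claim determines $V$. Applying (2) conditionally gives
$$\mathbb E\|S-V\|\ge\tfrac12\mathbb E\|S-S'\|\gtrsim\sqrt{n/d}.$$
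Since $\mathbb E\|x_t-p\|^{-1}<\infty$ for $d\ge2$, the last sum in Lemma 2 vanishes in expectation as $r\to0$. Thus $\mathcal R\ge c/\sqrt{dT}-3/T$. Adding six times the first bound gives $7\mathcal R\ge c/\sqrt{dT}$. ∎

## 4 Adaptive Adversaries

LineEst remains accurate against an adaptive adversary once we allow a positive resolution. A union bound over a grid in $\mathbb R^d$ would cost a factor of $d$. We avoid it by writing the problem as an average of planar problems.

**Theorem 8 (Adaptive Upper Bound).** Against an adaptive adversary, for every $T$ and $\delta>0$, LineEst satisfies $\mathbb E\,E_\delta(\hat m)\lesssim\sqrt{\log(dT/\delta)/T}$.

*Proof.* Let $G$ be an independent $2\times d$ standard Gaussian matrix. For $w\perp\theta$, the vectors $Gw$ and $G\theta$ are independent. Hence $\mathbb E_G\operatorname{dist}(Gm,G\ell)=\sqrt{2/\pi}\operatorname{dist}(m,\ell)$ for every point $m$ and line $\ell$. For $y\in\mathbb R^2$, define
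$$M_G(y)=\sum_t\big(\operatorname{dist}(y,G\ell_t)-\mathbb E_{\theta_t}\operatorname{dist}(y,G\ell_t)\big).$$
Then $\mathbb E_GM_G(Gm)=\sqrt{2/\pi}\,\kappa_dT\,(\hat\Phi-\Phi)(m)$.

For fixed $G,y,y'$, the difference $M_G(y)-M_G(y')$ is a martingale with increments at most $2\|y-y'\|$. Take a $(\delta/T)$-net of the planar set $G[0,1]^d$, of size at most $(2+C\|G\|\sqrt d\,T/\delta)^2$. Let $Z_G$ be the largest ratio $|M_G(y)-M_G(y')|/\|y-y'\|$ over pairs of net points. Azuma's inequality and a union bound give $\mathbb E Z_G^2\lesssim T\log(dT/\delta)$, where the expectation includes $G$.

Since $M_G$ is $2T$-Lipschitz, all $m,m'$ in the cube satisfy
$$|M_G(Gm)-M_G(Gm')|\le Z_G\|G(m-m')\|+8\delta.$$
Average over $G$ and apply Cauchy–Schwarz. As $\hat m$ minimizes $\hat\Phi$, the hypothesis of Lemma 1 holds with $\eta\lesssim(\mathbb E_GZ_G^2)^{1/2}/T$ and $\tau\lesssim\delta/T$. ∎

The dependence on $\delta$ cannot be removed.

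**Theorem 9 (Adaptive Lower Bound).** If $\varepsilon\le c/d^2$ and $0<\delta\le\varepsilon^C$, every algorithm has query complexity
$$\Omega\Big(\frac{\log(1/\delta)}{d^2\varepsilon^2\log(1/\varepsilon)}\Big)$$
at resolution $\delta$ against adaptive adversaries. In particular, for such $\varepsilon$ the query complexity at $\delta=0$ is infinite.

*Proof.* The adversary repeatedly zooms in on a place where the unobserved part of the pull favors a hidden direction. Let $T=4Kb$ and $\rho=c_1/(db)^2$, for integers $K,b\ge1$ and a small constant $c_1$. The adversary draws a uniform unit vector $a$, sets $p_0=o$, and plays batches $k=1,\dots,K$ as follows.

1. It draws $b$ samples independently from $N(p_{k-1},\rho^{2k}I)$.
2. It draws a candidate $y_k$ from the same law and sets $y_k'=p_{k-1}+(8d/c_0)\rho^ke_1$.
3. It forms $Z_k=\sum_t(\operatorname{dir}(x_t-y_k)-\operatorname{dir}(x_t-y_k'))$, summing over the batch. It computes a median $\mu_k$ of the conditional law of $\langle a,Z_k\rangle$ given $a$, $p_{k-1}$, the candidates and the batch's rays.
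4. It sets $p_k=y_k$ if $\langle a,Z_k\rangle>\mu_k$ and $p_k=y_k'$ if $\langle a,Z_k\rangle<\mu_k$. Ties are randomized so that each choice has conditional probability $1/2$.

It then completes the sequence as in Lemma 2, with $p=p_K$, $r=\rho^{K+1}$, and reference point $p_k$ for the samples of batch $k$.

*The direction stays hidden.* Let the *view* consist of the algorithm's randomness, the transcript, the candidates and the points $p_k$. Suppose that the view before batch $k$ is independent of $a$. Steps 1 and 2 use only that view and fresh randomness, so the batch and the enlarged view are jointly independent of $a$. The choice in step 4 is a fair coin given the enlarged view and $a$. By induction the final view is independent of $a$, and so $\mathbb E\langle a,V\rangle=0$.

*Each batch gains.* Let $S_k=\sum_t\operatorname{dir}(x_t-p_k)$ over batch $k$. This is the average of the sums for the two candidates, which is independent of $a$, plus or minus $Z_k/2$. Therefore
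$$\mathbb E\langle a,S_k\rangle=\tfrac12\mathbb E|\langle a,Z_k\rangle-\mu_k|\ge\tfrac14\mathbb E|\langle a,Z_k-Z_k'\rangle|\gtrsim\mathbb E\|Z_k-Z_k'\|/\sqrt d,$$
where $Z_k'$ uses the copies $x_t'$ of Claim 7. By (1), both $\operatorname{dir}(x_t-y_k')$ and $\operatorname{dir}(x_t'-y_k')$ are within expected distance $c_0/(4\sqrt d)$ of $-e_1$. With Claim 7, each summand of $Z_k-Z_k'$ thus has expected norm at least $c_0/(2\sqrt d)$. Now (2) gives $\mathbb E\langle a,S_k\rangle\gtrsim\sqrt b/d$, whence
$$\mathbb E\Big\|\sum_kS_k-V\Big\|\gtrsim K\sqrt b/d.$$

*The remaining terms are small.* We have $\|p_K-p_k\|\le\sum_{j>k}(\|y_j-p_{j-1}\|+\|y_j'-p_{j-1}\|)$. This sum is independent of the first $k$ batches and has mean $O(d\rho^{k+1})$. For $t$ in batch $k$, we also have $\|x_t-p_k\|^{-1}\le\|x_t-y_k\|^{-1}+\|x_t-y_k'\|^{-1}$, which has mean $O(\rho^{-k})$. So the last sum in Lemma 2 has mean $O(Td\rho)$. By Markov's inequality, some sample leaves the cube with probability $O(bd\rho)$, and in that event the adversary plays arbitrarily.

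For small $c_1$, we conclude that
$$\mathbb E\,E_\delta(\hat m)\ge\frac{c_2}{d\sqrt b}-\frac3T\qquad\text{whenever }\ \delta\le\frac{\rho^{K+1}}{64T^2}.$$
Take $b=\lfloor(c_2/(3d\varepsilon))^2\rfloor$. The first term is at least $3\varepsilon$, and $3/T\le\varepsilon$ because $\varepsilon\le c/d^2$. The condition on $\delta$ holds for $K=\lfloor\log(1/\delta)/(C\log(1/\varepsilon))\rfloor$. Hence the algorithm fails at horizon $4Kb$. ∎

## 5 Queries Inside the Cube

We now require $q_t$ to lie in the cube, which we rescale to $\mathcal C=[-1,1]^d$. The observed lines are then far from uniformly oriented, particularly for samples near a corner. We instead use the fact that a query reveals the side of $x_t$ for every hyperplane through $q_t$.

Given $T$ and $\delta>0$, let $L=4\log(dT/\delta)$. In each round, the algorithm CubeEst independently draws a uniform vertex $A$ of $\mathcal C$, a uniform point $B\in\mathcal C$, and $\lambda\in[e^{-L},1]$ with density $1/(L\lambda)$. It queries
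$$q=A+\lambda(B-A).$$
Its output rule is given in Appendix D.

**Theorem 10 (Upper Bound in the Cube).** Against an adaptive adversary, CubeEst satisfies $\mathbb E\,E_\delta(\hat m)\lesssim\log^4(dT/\delta)/\sqrt T$.

*Proof Sketch.* As in Theorem 8, we project to a random plane. There, the direction from a point $y$ to a sample is an integral, over lines through $y$, of the side on which the sample lies. Each query evaluates the integrand on one such line, and we reweight it by the inverse of its likelihood. A line is unlikely mainly when few vertices lie beyond it. By the contraction principle for random signs, a random hyperplane through any fixed point of the cube cuts off less than an $\alpha$ fraction of the vertices with probability $O(\alpha)$, in every dimension. This keeps the variance polylogarithmic. Appendix D gives the full proof. ∎

## 6 Generalizations and Future Work

Theorem 3 answers more than the median problem. For any convex function $\psi$, even one chosen after the last round, a minimizer of $\hat\Phi+\psi$ has a subgradient of $\Phi+\psi$ of norm at most $\operatorname{Lip}(\hat\Phi-\Phi)$. One transcript therefore serves for geometric quantiles and for medians under any convex constraint.

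Several questions remain. Our sharp rate uses queries outside the cube, and we do not know whether it can be matched inside. We have not optimized the logarithms in Theorem 10 or analyzed the running time of CubeEst. The bounds of Section 4 differ by a factor of about $d^2\log(1/\varepsilon)$. Finally, our methods do not apply to graph medians, where feedback is discrete.

## Appendix A. Preliminaries

*Proof of Lemma 1.* Projecting $m$ onto the cube increases neither $\Phi(m)$ nor $\|m-\hat m\|$, so the hypothesis holds for all $m\in\mathbb R^d$. If $\tau=0$, then $\hat m$ minimizes $\Phi+\eta\|\cdot-\hat m\|$, which gives $E(\hat m)\le\eta$.

Otherwise, let $m^*$ minimize $\Phi+(\eta+\tau/\delta)\|\cdot-\hat m\|$. Then $E(m^*)\le\eta+\tau/\delta$, and
$$\Phi(m^*)+(\eta+\tau/\delta)\|m^*-\hat m\|\le\Phi(\hat m)\le\Phi(m^*)+\eta\|m^*-\hat m\|+\tau.$$
Hence $\|m^*-\hat m\|\le\delta$. ∎

*Proof of Lemma 2.* Let $\|m-\hat m\|\le\delta$ and $g\in\partial\Phi(m)$. Then $-Tg=\sum_tv_t$, where $v_t=\operatorname{dir}(x_t-m)$ if $x_t\ne m$, and $\|v_t\|\le1$ otherwise.

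If $\|\hat m-p\|>2r$, take $V=0$. By (1), each $v_t$ with $t>n$ is within $1/8$ of $\operatorname{dir}(p-m)$. So $T\|g\|\ge\frac78\cdot\frac{3T}4-\frac T4\ge n$, which suffices.

Otherwise, take $V=-\sum_{t>n}\operatorname{dir}(x_t-\hat m)$. At most one sample with $t>n$ lies within $r/(32T)$ of $\hat m$, and each of the others has $\|v_t-\operatorname{dir}(x_t-\hat m)\|\le1/T$ by (1). Thus $\|\sum_{t>n}v_t+V\|\le3$. For $t\le n$ we have $\|m-\bar p_t\|\le\|p-\bar p_t\|+3r$, so (1) bounds $\|v_t-\operatorname{dir}(x_t-\bar p_t)\|$ by the $t$-th term of the last sum in the lemma. This remains true if $x_t=m$, since that term is then at least 2. ∎

## Appendix B. Potential Estimation Upper Bound

We use three standard facts. Here $\mathcal N(\varrho,\eta)$ is the covering number at radius $\eta$ in a pseudometric $\varrho$.

- **Chaining** (Talagrand, 2005; Dirksen, 2015, Theorem 3.5). Suppose that a separable process satisfies $\Pr[|X_s-X_{s'}|>\sqrt u\,\varrho_2(s,s')+u\,\varrho_1(s,s')]\le2e^{-u}$ for all $u>0$. Then
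$$\mathbb E\sup_s|X_s-X_{s_0}|\lesssim\int_0^\infty\sqrt{\log\mathcal N(\varrho_2,\eta)}\,d\eta+\int_0^\infty\log\mathcal N(\varrho_1,\eta)\,d\eta.$$
- **Packing** (Haussler, 1995). Under any probability measure, a class of sets of VC dimension $k$ has $\eta$-packings of size at most $e(k+1)(2e/\eta)^k$ in the measure of the symmetric difference.
- **The sphere.** For uniform $\theta$ and a unit vector $v$, $\Pr[|\langle\theta,v\rangle|\ge s]\le2e^{-ds^2/2}$. Consequently $\langle\theta,v\rangle\langle\theta,v'\rangle$ has subexponential norm $O(\|v\|\|v'\|/d)$ for all $v,v'$.

Fix the samples, and let $m$ range over a countable dense subset of $\mathbb R^d$ containing none of them. Almost surely this set avoids all the lines. Let $\Pi_t$ be the projection onto $\theta_t^\perp$, and set
$$z_t(m)=\operatorname{dir}(x_t-m),\qquad w_t(m)=\operatorname{dir}(\Pi_t(x_t-m)),\qquad\alpha_t(m)=\langle\theta_t,z_t(m)\rangle.$$
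We begin with two covering bounds, neither of which depends on the spread of the samples.

**Claim 11.** For any linear maps $P_t$ and $\eta\le1$, the pseudometric $\frac1T\sum_t\|\operatorname{dir}(P_t(x_t-m))-\operatorname{dir}(P_t(x_t-m'))\|$ has covering number at most $(C/\eta)^{Cd}$. The same holds with the root mean square in place of the mean.

*Proof.* The sets $\{(t,g):\langle g,P_t(x_t-m)\rangle>0\}$ are positivity sets of functions from a space of dimension at most $d+1$. So they have VC dimension at most $d+1$. Take $t$ uniform and $g$ Gaussian. A Gaussian hyperplane through the origin separates two nonzero vectors with probability equal to their angle divided by $\pi$. The pseudometric is therefore at most $\pi$ times the measure of the symmetric difference, and this remains true when some vectors vanish. Apply the packing bound. The mean square is at most twice the mean, which gives the last statement. ∎

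**Claim 12.** For $\eta\le1$, the pseudometric $\max_t\|z_t(m)-z_t(m')\|$ has covering number at most $T^2(C/\eta)^{d+1}$. Moreover, if $x_j$ is a sample nearest to $m$ and $\omega=\operatorname{dir}(m-x_j)$, then
$$|\alpha_t(m)|\le3\max\{|\langle\theta_t,\operatorname{dir}(x_t-x_j)\rangle|,\ |\langle\theta_t,\omega\rangle|\}.\tag{3}$$

*Proof.* Let $r=\|m-x_j\|$ and $\lambda_t=r/(r+\|x_t-x_j\|)$. Then $z_t=\operatorname{dir}(v_t)$ for
$$v_t=\frac{x_t-m}{r+\|x_t-x_j\|}=(1-\lambda_t)\operatorname{dir}(x_t-x_j)-\lambda_t\omega.$$
Since $r\le\|x_t-m\|$ and $\|x_t-x_j\|\le2\|x_t-m\|$, we have $\|v_t\|\ge1/3$. This proves (3).

Now group the points $m$ by $j$, by the cell containing $\omega$ in a partition of the sphere into $(C/\eta)^d$ cells of diameter at most $\eta$, and by $\lfloor\sum_t\lambda_t/\eta\rfloor$. Every $\lambda_t$ is nondecreasing in $r$, so it varies by at most $\eta$ within a group. Hence $v_t$ varies by at most $3\eta$, and $z_t$ by at most $18\eta$ by (1). Rescaling $\eta$ finishes the proof. ∎

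Next we count the lines that point nearly at $m$.

**Claim 13.** The variable $N=\sup_m\#\{t:|\alpha_t(m)|>1/4\}$ satisfies $\mathbb EN\lesssim1+T/d^4$.

*Proof.* Splitting the rounds into blocks, it suffices to show $\mathbb EN=O(1)$ when $T\le d^4$. Except with probability $4d^8e^{-cd}$, all the numbers $|\langle\theta_t,\operatorname{dir}(x_t-x_j)\rangle|$ and $|\langle\theta_t,\theta_j\rangle|$ with $j\ne t$ are at most $1/288$.

On this event, suppose that $k$ indices have $|\alpha_t(m)|>1/4$. By (3), each has $|\langle\theta_t,\omega\rangle|>1/12$. For suitable signs,
$$k^2/144\le\Big\|\sum\pm\theta_t\Big\|^2\le k+k^2/288,$$
so $k\le288$. Therefore $\mathbb EN\le288+4d^{12}e^{-cd}=O(1)$. ∎

*Proof of Theorem 3.* The function $\hat\Phi-\Phi$ is Lipschitz. Away from the lines it is continuously differentiable, with gradient $-\frac1{\kappa_dT}\sum_t(w_t-\kappa_dz_t)$. By symmetry $\mathbb Ew_t=\kappa_dz_t$. Setting $F_t=\langle a,w_t(m)-z_t(m)\rangle$, we obtain
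$$\kappa_dT\operatorname{Lip}(\hat\Phi-\Phi)=\sup_{m,\ \|a\|\le1}\ \sum_t(F_t-\mathbb EF_t).$$
Let $\chi$ be the even function that equals 1 on $[0,1/4]$, vanishes beyond $1/2$, and is linear in between. Split $F_t$ into $F_t^1=\chi(\alpha_t)F_t$ and $F_t^2=(1-\chi(\alpha_t))F_t$. We show that each part contributes $O(\sqrt{T/d}+1)$ to the expected supremum.

*The smooth part.* Since $w_t=(z_t-\alpha_t\theta_t)/\sqrt{1-\alpha_t^2}$, we can write
$$F_t^1=\langle a,z_t\rangle f_1(\alpha_t)-\langle a,\theta_t\rangle f_2(\alpha_t),$$
where $f_1(\alpha)=\chi(\alpha)((1-\alpha^2)^{-1/2}-1)$ and $f_2(\alpha)=\chi(\alpha)\alpha(1-\alpha^2)^{-1/2}$. Both functions vanish at 0, with $|f_1'(\alpha)|\lesssim|\alpha|$ and $|f_2'(\alpha)|\lesssim1$.

Take two parameter pairs $(m,a)$ and $(m',a')$, and let $\Delta_t=\|z_t-z_t'\|+\|a-a'\|$. The two values of $F_t^1$ differ by at most a constant times
$$\Delta_t\alpha_t^2+\big(|\alpha_t|+|\alpha_t'|+|\langle a',\theta_t\rangle|\big)\,|\langle\theta_t,z_t-z_t'\rangle|+|\alpha_t|\,|\langle\theta_t,a-a'\rangle|.$$
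This has subexponential norm $O(\Delta_t/d)$. By Bernstein's inequality, the process $\sum_t(F_t^1-\mathbb EF_t^1)$ satisfies the chaining hypothesis with
$$\varrho_2=\frac Cd\Big(\sum_t\Delta_t^2\Big)^{1/2},\qquad\varrho_1=\frac Cd\max_t\Delta_t.$$
The process vanishes at $a=0$. Claims 11 and 12, together with a net for $a$, bound its expected supremum by a constant times
$$\frac{\sqrt T}d\int_0^4\sqrt{d\log(C/\eta)}\,d\eta+\frac1d\int_0^4\big(\log T+d\log(C/\eta)\big)\,d\eta\ \lesssim\ \sqrt{T/d}+1.$$

*The singular part.* We have $|F_t^2|\le2\cdot1(|\alpha_t|>1/4)$. If $T\le d^4$, the expected supremum is at most $4\,\mathbb EN=O(1)$ by Claim 13.

If $T>d^4$, symmetrize with random signs and condition on the $\theta_t$. The vectors $(F_t^2)_{t\le T}$ have root mean square at most $2\sqrt{N/T}$. Each $F_t^2$ is an $O(1)$-Lipschitz function of $(a,z_t,w_t)$. So Claim 11, with $P_t=I$ and with $P_t=\Pi_t$, bounds the covering numbers of these vectors by $(C/\eta)^{Cd}$. Chaining with $\varrho_1=0$ now bounds the expected supremum by a constant times
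$$\sqrt T\ \mathbb E\int_0^{2\sqrt{N/T}}\sqrt{d\log(C/\eta)}\,d\eta\ \lesssim\ \sqrt{dT}\,(\mathbb EN/T)^{1/4}\ \lesssim\ \sqrt{T/d}.$$

Dividing by $\kappa_dT\ge T/2$ completes the proof. ∎

## Appendix C. Uncertainty Along a Ray

*Proof of Claim 7.* We may take the Gaussian to be standard. Each query is determined by the algorithm's randomness and earlier feedback, so it is independent of the current sample. Later rounds depend on that sample only through its ray. This gives the stated conditional law.

Fix a query $q$, and drop the index $t$. Given the direction $u$, the distance $r=\|x-q\|$ has density $f(r)\propto r^{d-1}e^{-\|q+ru\|^2/2}$. For $r\ge\sqrt d/8$ we have $(\log f)''=-(d-1)/r^2-1\ge-65$. Hence, for $r\ge\sqrt d/4$ and $0\le h\le1/8$,
$$f(r+h)+f(r-h)\ge2e^{-65h^2/2}f(r)\ge f(r).$$
Integrating over $h$ gives $f(r)\le8$ for all $r\ge\sqrt d/4$.

Translating a centered ball cannot increase its Gaussian measure, and $\Pr[\chi_k^2\le k/4]\le0.53^{k/2}$ by a Chernoff bound. So $\|x-q\|\ge\sqrt d/2$ with probability at least $0.47$. In that case the density bound shows that $\|x-x'\|\le1/320$ has conditional probability at most $0.05$. By Markov's inequality, with probability at least $0.4$ we have both $\|x-x'\|\ge1/320$ and $\|x\|,\|x'\|\le10\sqrt d$.

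Given such $x$ and $x'$, let $\ell$ be the line through them. The same Gaussian bounds show that $\operatorname{dist}(p,\ell)\ge\sqrt{d-1}/2$ and $\|p\|\le10\sqrt d$ with probability at least $1/4$. The distance between two unit vectors is at least the sine of their angle, so in this case
$$\|\operatorname{dir}(x-p)-\operatorname{dir}(x'-p)\|\ge\frac{\|x-x'\|\operatorname{dist}(p,\ell)}{\|x-p\|\,\|x'-p\|}\gtrsim\frac1{\sqrt d}.\qquad∎$$

## Appendix D. Upper Bound in the Cube

Set $\delta_0=\delta/(dT)$, so that $e^{-L}=\delta_0^4$, and let $M=L^2\sqrt T$. We may assume $M\le T$, since otherwise the theorem is trivial.

We first define a planar estimator. Fix a $2\times d$ matrix $G$ of rank 2 and a point $y\in G\mathcal C$ that is neither 0 nor the image of a vertex. Let $I$ be the half circle of unit vectors $\nu$ with $\langle\nu,y\rangle>0$. For $\nu\in I$, write
$$g=G^\top\nu,\qquad s=\langle\nu,y\rangle,\qquad D=\Pr_A[\langle g,A\rangle\ge s]>0.$$
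Given the data $A,B,q,u$ of one round, take the $\nu\in I$ orthogonal to $Gq-y$, and set
$$W=\frac{2L(\langle g,A\rangle-s)}{D\,\|Gq-y\|},\qquad h(G,y)=\tfrac12W\operatorname{sgn}\langle g,u\rangle\,\nu\cdot1\big(\langle g,A\rangle\ge s,\ \langle g,B\rangle\le0,\ W\le M\big).$$

For the analysis, let $\mathbb P_\nu$ be the following law for a fixed $\nu\in I$. Draw $A$ conditioned on $\langle g,A\rangle\ge s$, draw $B$ conditioned on $\langle g,B\rangle\le0$, and choose $\lambda\in[0,1]$ so that $\langle g,q\rangle=s$. Define
$$\beta(G,y)=\int_I\mathbb P_\nu[\lambda<e^{-L}\text{ or }W>M]\,d\nu,\qquad v(G,y)=\int_I\mathbb E_\nu[W\,1(W\le M)]\,d\nu.$$

**Claim 14.** For every sample $x$, $\ \|\mathbb Eh(G,y)-\operatorname{dir}(Gx-y)\|\le\beta(G,y)$ and $\mathbb E\|h(G,y)\|^2\le v(G,y)$.

*Proof.* Fix $A$ and $B$. Almost surely $y$ is off the line through $GA$ and $GB$, so $\lambda\mapsto\nu$ is injective. Differentiating $\langle\nu,Gq-y\rangle=0$ gives $|d\nu/d\lambda|=|\langle g,A-B\rangle|/\|Gq-y\|$. Also $\lambda\langle g,A-B\rangle=\langle g,A\rangle-s$. So on the support of $h$, the change of variables reads
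$$W\,\frac{d\lambda}{L\lambda}=\frac2D\,d\nu.$$
The conditioning event of $\mathbb P_\nu$ has probability $D/2$, and $\operatorname{sgn}\langle g,u\rangle=\operatorname{sgn}\langle\nu,Gx-y\rangle$. Hence
$$\mathbb Eh=\frac12\int_I\nu\operatorname{sgn}\langle\nu,Gx-y\rangle\ \mathbb P_\nu[\lambda\ge e^{-L},\,W\le M]\,d\nu.$$
Without the probability factor, the right side equals $\operatorname{dir}(Gx-y)$. This proves the first bound, and the same change of variables proves the second. ∎

**Claim 15.** Let $m\in\mathcal C\setminus\{0\}$ be at distance at least $\delta_0$ from every vertex, and let $G$ be standard Gaussian. Then $\mathbb E\beta(G,Gm)\lesssim L^{9/2}/M$ and $\mathbb Ev(G,Gm)\lesssim L^{11/2}$.

*Proof.* For each fixed unit vector $\nu$, the vectors $g=G^\top\nu$ and $g'=G^\top\nu^\perp$ are independent standard Gaussians. Moreover, $\nu\in I$ exactly when $s=\langle g,m\rangle>0$. So it suffices to work under the law $\mathbb P$ that draws $g,g'$ conditioned on $s>0$ and then follows $\mathbb P_\nu$.

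Let $X=\langle g,\operatorname{dir}(A-m)\rangle$ and $Y=|\langle g',\operatorname{dir}(q-m)\rangle|$. Let $S$ be the sine of the angle between $B-A$ and $m-A$. Since $\|Gq-Gm\|=Y\|q-m\|$ and $\|q-m\|\ge S\|A-m\|$, we have
$$W\le\frac{2LX}{DSY}.$$
We show that each factor of the denominator is at most $\alpha$ with probability $O(\alpha)$, conditionally on the earlier ones.

*The factor $D$.* Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) states that, for random signs $\sigma_i$, reals $b_i$, $|m_i|\le1$ and $t>0$,
$$\Pr\Big[\Big|\sum_i\sigma_im_ib_i\Big|>t\Big]\le2\Pr\Big[\Big|\sum_i\sigma_ib_i\Big|>t\Big].$$
Condition on $b_i=|g_i|$. Then $D=Q(s)$ for $Q(t)=\Pr[\sum_i\sigma_ib_i\ge t]$. The sum $\sum_i\sigma_ib_i$ lies in the half-line $\{t>0:Q(t)\le\alpha\}$ with probability at most $\alpha$. By symmetry and contraction, $s$ lies there with probability at most $2\alpha$ before we condition on $s>0$. Thus $\mathbb P[D\le\alpha]\le4\alpha$.

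*The factor $S$.* Condition on $g$ and $A$. The squared distance $P(B)$ from $B$ to the line through $A$ and $m$ is a quadratic polynomial, and $S^2\ge P(B)/(4d)$. Its mean over the cube is at least $(d-1)/3$. Under the uniform law on a convex body, a nonnegative quadratic satisfies $\Pr[P\le t\,\mathbb EP]\lesssim\sqrt t$ (Carbery and Wright, 2001). Conditioning on $\langle g,B\rangle\le0$ at most doubles probabilities, so $\mathbb P[S\le\alpha\mid g,A]\lesssim\alpha$.

*The factor $Y$.* Given $g,A,B$, it is the absolute value of a standard normal variable.

Integrating these three bounds in turn gives $\mathbb E(DSY)^{-(1-1/L)}\lesssim L^3$.

It remains to control $X$ and $\lambda$. On the event $D\ge1/T$, the law of $(g,A)$ has density at most $2T$ relative to the product law, under which $X$ is standard normal. So except with probability $O(1/T)$, we have $T^{-2}\le X\le2\sqrt L$ and $\|g\|^2\le dT$. In that case
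$$\lambda=\frac{X\|A-m\|}{\langle g,A-B\rangle}\ge\frac{\delta_0}{2dT^{5/2}}\ge e^{-L}.$$
Markov's inequality now yields $\mathbb P[W>w]\lesssim L^{9/2}/w$ for $1\le w\le T$, because $w^{1/L}\le e$. Taking $w=M$ bounds $\mathbb E\beta$, and integrating over $w\le M$ bounds $\mathbb Ev$. ∎

*Proof of Theorem 10.* Let $\mathcal C'=[-1+2\delta_0,1-2\delta_0]^d$, and let $\xi$ be uniform on $[-\delta_0,\delta_0]^d$. For $m\in\mathcal C'$, define
$$H(m)=-\nabla\,\mathbb E_\xi\Phi(m+\xi),\qquad\hat H(m)=\sqrt{2/\pi}\ \mathbb E_{G,\xi}\Big[G^\top\frac1T\sum_th_t\big(G,G(m+\xi)\big)\Big],$$
where $h_t$ is the planar estimator from round $t$. Since $\mathbb E_G[G^\top\operatorname{dir}(Gz)]=\sqrt{\pi/2}\operatorname{dir}(z)$,
$$\hat H(m)-H(m)=\sqrt{2/\pi}\ \mathbb E_{G,\xi}\big[G^\top e(G,G(m+\xi))\big],\qquad e(G,y)=\frac1T\sum_t\big(h_t(G,y)-\operatorname{dir}(Gx_t-y)\big).$$
Note that $\|e\|\le M$. Let $\eta=\sup_{\mathcal C'}\|\hat H-H\|$.

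*A pointwise bound.* By Freedman's inequality (1975), a real martingale with increments at most $M$ in absolute value and total conditional variance at most $Tv$ exceeds $C(\sqrt{Tvu}+Mu)$ in absolute value with probability at most $2e^{-u}$. With Claim 14, each fixed $(G,y)$ therefore satisfies
$$\|e(G,y)\|\le\beta(G,y)+C\big(\sqrt{v(G,y)L/T}+ML/T\big)\tag{4}$$
except with probability $\delta_0^8$, even against an adaptive adversary. Call $(G,y)$ *bad* if (4) fails.

*A uniform bound.* Let $\mu$ be the measure that draws $G$ from the Gaussian law and gives $y$ Lebesgue measure on $G\mathcal C$. Its total mass is at most $4d^2$, so $\mathbb E\mu(\text{bad})\le4d^2\delta_0^8$.

Given $G$, the point $G(m+\xi)$ has density at most $1/(4\delta_0^2|\det G_0|)$, where $G_0$ consists of the first two columns of $G$. Also $\Pr[|\det G_0|\le T^{-2}]\lesssim T^{-2}$. Hence, simultaneously for all $m\in\mathcal C'$,
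$$\Pr_{G,\xi}\big[(G,G(m+\xi))\text{ is bad}\big]\lesssim\zeta:=T^{-2}+T^2\mu(\text{bad})/\delta_0^2,\qquad\text{where }\mathbb E\zeta\lesssim T^{-2}.$$
Combining (4) with Claim 15, every $m\in\mathcal C'$ satisfies
$$\mathbb E_{G,\xi}\|e\|\lesssim\frac{L^{9/2}}M+\sqrt{\frac{L^{13/2}}T}+\frac{ML}T+M\zeta\lesssim\frac{L^{13/4}}{\sqrt T}+M\zeta.$$
For a unit vector $a$, splitting on whether $\|Ga\|\le2\sqrt L$ gives $\mathbb E_{G,\xi}\langle Ga,e\rangle\le2\sqrt L\,\mathbb E_{G,\xi}\|e\|+O(1/T)$. We conclude that $\mathbb E\eta\lesssim L^4/\sqrt T$.

*The output.* CubeEst chooses a sequence in $\mathcal C^T$ whose field $\tilde H$, defined like $H$, minimizes $\sup_{\mathcal C'}\|\tilde H-\hat H\|$ to within $1/T$. It outputs a minimizer $\hat m\in\mathcal C$ of that sequence's potential $\tilde\Phi$.

The true sequence is one of the candidates, so $\|\tilde H-H\|\le2\eta+1/T$ on $\mathcal C'$. The smoothed versions of $\Phi$ and $\tilde\Phi$ thus differ by a $(2\eta+1/T)$-Lipschitz function there. Projecting a point of $\mathcal C$ onto $\mathcal C'$ and smoothing changes either potential by at most $3\delta_0\sqrt d$. Hence, for all $m\in\mathcal C$,
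$$\Phi(\hat m)\le\Phi(m)+(2\eta+1/T)\|m-\hat m\|+12\delta_0\sqrt d.$$
Lemma 1 gives $E_\delta(\hat m)\le2\eta+13/T$, and taking expectations proves the theorem. ∎
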